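# Two-edge connectivity with disjunctive constraints: A short proof of the facet theorem for F-partition inequalities

Claude

*Autonomous unpublished manuscript*

**Keywords:** Network survivability, Disjunctive constraints, F-partition inequality, Matching, Facet

**Abstract.** In this paper we revisit the polytope of the two-edge-connected spanning subgraphs that contain no conflicting pair of edges. Almudahka, Diarrassouba, Mahjoub and Taktak proved that a disjunctive $F$-partition inequality defines a facet when the partition carries an odd wheel, its parts remain 3-edge-connected without the conflicting edges, and the conflicts are suitably localized. We give a short, self-contained proof of this theorem. A single matching argument replaces the three exchange arguments of the original proof, and the dimension of the polytope is obtained along the way.

## 1. Introduction

Two edges of a network are *in conflict* if they may not be installed together. Given a weighted graph $G$ and a list of such pairs, the *Disjunctive Two-Edge-Connected subgraph Problem* (DTECP) asks for a cheapest two-edge-connected spanning subgraph that contains none of the pairs.

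Almudahka, Diarrassouba, Mahjoub, and Taktak (2023) introduced this problem and studied its polytope. Their new class of constraints, the *disjunctive $F$-partition inequalities*, involves both connectivity and conflicts. Their main result on this class, Theorem 9 of their paper, gives eight conditions under which such an inequality defines a facet.

### 1.1. Contributions

We give a simpler proof of that theorem, restated with its conditions as Theorem 2 below.

The conditions provide an odd wheel, and the main task is to show that the edges in the support of the inequality receive equal coefficients. The original proof does this by three different exchanges: one for the rim, one along an alternating path for the chords, and one for the edges to the hub. We instead leave one rim node uncovered and match the others. *Any* support edge at that node then completes the same edge set to a tight solution, so the three cases become one. Deleting a spoke from one of these solutions settles the remaining edges.

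The proof needs no prior result on the polytope. In particular, it uses neither the dimension theorem of Almudahka et al. (2023) nor their standing assumption that the whole graph remains 3-edge-connected without the conflicting edges.

### 1.2. Related works

For the problem without conflicts, the $F$-partition inequalities and the facets arising from odd wheels go back to Mahjoub (1994). Barahona and Mahjoub (1995) show that the odd wheel, cut and trivial inequalities describe the polytope for Halin graphs. Mahjoub and Pesneau (2008) study a Steiner version of the $F$-partition inequalities.

The closest work is Almudahka et al. (2023). Theorems 1 and 2 below are theirs, as is the rounding argument for validity. Their proof also uses solutions made of spokes and a minimum edge cover of the rim, and it obtains zero coefficients by adding or deleting one edge. We keep these ingredients.

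The property on which our simplification rests is that an odd cycle is *factor-critical*: deleting any node leaves a graph with a perfect matching. Its use in facet proofs is classical in matching theory; see Pulleyblank and Edmonds (1974), and Schrijver (2003) for matchings and edge covers. Our contribution is only to apply it to shorten the present proof.

### 1.3. Organization of the paper

Section 2 recalls the inequalities and proves their validity. Section 3 states and proves the facet theorem, and Section 4 concludes.

### 1.4. Notations

The graph $G=(V,E)$ is undirected and loopless, and may have parallel edges. Two parallel edges form a cycle of length 2. For disjoint $U,U'\subseteq V$, we write $[U,U']$ for the set of edges joining $U$ to $U'$, and $\delta(U)=[U,V\setminus U]$. The subgraph induced by $U$ is $G(U)$, with edge set $E(U)$. For a partition $V_0,\dots,V_p$ of $V$, the set of edges joining different parts is $\delta(V_0,\dots,V_p)$. We put $x(S)=\sum_{e\in S}x(e)$, and write $S+e$ and $S-e$ for adding and deleting an edge.

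A graph is *$k$-edge-connected* if every cut $\delta(U)$, with $U$ a nonempty proper node subset, has at least $k$ edges. A one-node graph has this property for every $k$.

The set of edges that occur in some conflict is $D$. A *clique* is a set of edges that are pairwise in conflict. A *solution* is a conflict-free set $S\subseteq E$ such that $(V,S)$ is 2-edge-connected, and DTECP$(G)$ is the convex hull of the incidence vectors of the solutions.

## 2. Disjunctive F-partition inequalities

Let $V_0,V_1,\dots,V_p$ be a partition of $V$. Let $F,K_1,\dots,K_q$ be pairwise disjoint subsets of $\delta(V_0)$, where each $K_i$ is a clique and $|F|+q$ is odd. Put

$$A=\delta(V_0,\dots,V_p)\setminus(F\cup K_1\cup\dots\cup K_q).$$

The associated *disjunctive $F$-partition inequality* is

$$x(A)\ \ge\ p-\left\lfloor\frac{|F|+q}{2}\right\rfloor. \tag{1}$$

**Theorem 1** (Almudahka et al., 2023, Theorem 7). *Inequality (1) is valid for DTECP$(G)$.*

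**Proof.** Let $x$ be the incidence vector of a solution. Then

$$2p\le\sum_{i=1}^p x(\delta(V_i))\le 2x(A)+x(F)+\sum_{i=1}^q x(K_i)\le 2x(A)+|F|+q.$$

Since $x(A)$ is an integer, (1) follows. □

## 3. Facets

From now on, a subscript $i+k$ is reduced modulo $p$ into $\{1,\dots,p\}$, so that $V_{p+1}=V_1$.

**Theorem 2** (Almudahka et al., 2023, Theorem 9). *Let $p\ge3$ and $0\le q\le p$, and assume the following.*

1. *$p$ is odd, and the cliques $K_1,\dots,K_q$ are maximal.*
2. *No conflict joins an edge of $K_i$ to an edge of $A$ or of another $K_j$.*
3. *Each graph $G(V_i)\setminus D$, $0\le i\le p$, is 3-edge-connected.*
4. *$[V_i,V_{i+1}]\ne\emptyset$ for $1\le i\le p$.*
5. *For distinct $i,j\in\{1,\dots,p\}$, an edge of $[V_i,V_j]$ can be in conflict only with edges of $[V_i,V_j]$.*
6. *$K_i\subseteq[V_0,V_i]$ for $1\le i\le q$.*
7. *$F\cap D=\emptyset$, and $F$ has no edge in $\delta(V_i)$ for $1\le i\le q$ and exactly one for $q<i\le p$.*
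8. *Each $K_i$, $1\le i\le q$, contains an edge $f_i$ that is in conflict with no edge of $E(V_0)\cup\dots\cup E(V_p)$.*

*Then DTECP$(G)$ is full dimensional, and (1) defines one of its facets.*

The conditions are numbered as in the original. There, $p\ge3$ and $q\le p$ are implicit in Conditions 1, 4 and 6, since $[V_i,V_{i+1}]$ is defined only for disjoint sets. The original leaves open whether Condition 5 applies to $V_0$. We do not impose it there, so both readings are covered. The original Condition 8 also mentions the edges of $F$, for which it follows from Condition 7.

**Proof.** For $i>q$, let $f_i$ be the edge of $F$ in $\delta(V_i)$, and put $K_i=\{f_i\}$. As $|F|+q=p$, inequality (1) reads $x(A)\ge(p+1)/2$. Call a solution *tight* if it has exactly $(p+1)/2$ edges in $A$.

Choose $e_i\in[V_i,V_{i+1}]$ for $i=1,\dots,p$, and put

$$I=\bigcup_{j=0}^pE(V_j)\setminus D,\qquad W=I\cup\{e_1,\dots,e_p,f_1,\dots,f_p\}.$$

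Shrinking each $V_j$ to a node $v_j$ turns $W$ into a wheel with hub $v_0$, rim edges $e_i$ and spokes $f_i$. We recognize solutions by two facts.

**(a)** *The edges of $I$ have no conflicts, $e_i$ has conflicts only within $[V_i,V_{i+1}]$, and $f_i$ only within $K_i$. In particular, $W$ is conflict-free.* This follows from Conditions 2, 5, 7 and 8.

**(b)** *If $S$ misses at most one edge of $I$ and, after shrinking, every $v_j$ lies on a cycle of $S$ through $v_0$, then $(V,S)$ is 2-edge-connected.* Indeed, a cut that splits some $V_j$ contains at least three edges of $I$, by Condition 3. Any other cut separates some $v_j$ from $v_0$, so a cycle of $S$ crosses it at least twice.

Let $bx=\beta$ be an equation satisfied by all tight solutions. We show that $b$ is constant on $A$ and zero elsewhere.

*Edges in $A$.* Let $M_i=\{e_{i+1},e_{i+3},\dots,e_{i+p-2}\}$ be the perfect matching of the rim minus $v_i$, and let

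$$B_i=I\cup\{f_1,\dots,f_p\}\cup M_i.$$

Take any $e\in A\cap\delta(V_i)$. No edge of $M_i$ meets $V_i$, so $B_i+e$ is conflict-free by (a). Each edge of $M_i$ forms a triangle with two spokes, and $e$ forms a cycle through $v_0$ and $v_i$ with one or two spokes. By (b), $B_i+e$ is a solution. It is tight because $|M_i|=(p-1)/2$. Hence

$$b(e)=\beta-b(B_i)\qquad\text{for all } e\in A\cap\delta(V_i).$$

Thus $b$ is constant on each set $A\cap\delta(V_i)$, $1\le i\le p$. These sets cover $A$, and consecutive ones share a rim edge. So $b$ is constant on $A$.

*Edges outside $A$.* Let $g\notin A$. If $g$ belongs to one of $K_1,\dots,K_p$, choose $i$ with $g\in K_{i+1}$. Otherwise $g$ lies inside a part, and we take $i=1$. The set

$$T=B_i+e_i-f_{i+1}$$

is again a tight solution, since $v_i,v_{i+1},v_{i+2}$ lie on the cycle $(f_i,e_i,e_{i+1},f_{i+2})$ and the other rim nodes keep their triangles. If $g\in I$, then $T-g$ is a tight solution by (b). If $g\notin I$, then $g\notin T$, and $T+g$ is a tight solution by (a), because $f_{i+1}\notin T$. In both cases $b(g)=0$.

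Every equation satisfied by the tight solutions is therefore a multiple of $x(A)=(p+1)/2$, so their affine hull is this hyperplane. Finally, $W$ is a solution by (a) and (b), and it has $p>(p+1)/2$ edges in $A$. Hence DTECP$(G)$ is full dimensional, and the valid inequality (1) defines a facet. □

## 4. Concluding remarks

We have derived the facet theorem for disjunctive $F$-partition inequalities from the sets $B_i$, each a matching of the rim together with all the spokes and the edges of $I$. The proof never uses the maximality of the cliques. It uses Conditions 2, 5 and 8, and the requirement $F\cap D=\emptyset$, only through fact (a). It is therefore enough to restrict the conflicts of the $2p$ edges of one wheel, as in (a). The conflicts among the other edges may be arbitrary, provided that the $K_i$ are cliques and Condition 3 holds.
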